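\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{algo}{Algorithm}

\newcommand{\AMPC}{\ensuremath{\mathsf{AMPC}}}
\newcommand{\MPC}{\ensuremath{\mathsf{MPC}}}
\newcommand{\Cover}{\textsc{Cover}}
\newcommand{\Label}{\textsc{Label}}
\newcommand{\sub}{\operatorname{sub}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}}

\title{Adaptive Connectivity with Linearly Many Queries:\\
Inverse-Ackermann Rounds for Minor-Free Graphs\\
and a Matching Lower Bound for Pointer Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
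\maketitle

\begin{abstract}
In the \emph{Adaptive Massively Parallel Computation} (\AMPC{}) model with
$n^\epsilon$ space per machine, connected components and a minimum spanning
forest (MSF) can be found in a constant number of rounds. Behnezhad et al.\
(2020) asked whether this is possible with linearly many queries on sparse
graphs. The best published bound with linear total space is $O(\log^* n)$ rounds
even for connectivity in forests.

For graphs that exclude a fixed minor, such as forests and planar graphs, we
give a randomized algorithm for both problems that takes $O(\alpha(n))$ rounds
and $O(n)$ queries in total, where $\alpha$ is the inverse Ackermann function.
More generally, $O(k)$ rounds suffice with $O(n\,\alpha_k(n))$ queries, where
$\alpha_k$ is the $k$-th function of the inverse Ackermann hierarchy.

We prove a matching lower bound for \emph{pointer algorithms}. These reach data
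only by following pointers, but may use randomness, messages of any size and
nearly linear global advice. On disjoint unions of cycles they need
$\alpha(n)-4$ rounds if they make $O(n)$ queries, and more than
$n\,\alpha_{r+2}(n)$ queries for any fixed number $r$ of rounds. For this class
of algorithms the answer to the question is therefore negative.
\end{abstract}

\section{Introduction}

The \AMPC{} model~\cite{BDE19} adds a read-only distributed hash table to
Massively Parallel Computation (\MPC{}). A machine can then follow a long chain
of pointers within one round. Connectivity is conjectured to need
$\Omega(\log n)$ rounds of \MPC{}, but Behnezhad, Dhulipala, Esfandiari,
{\L}\k{a}cki, Mirrokni and Schudy~\cite{BDE20} solved both connectivity and MSF
in $O(1)$ rounds of \AMPC{}, using $O(m+n\log^2 n)$ queries to the table.

The number of queries is the total communication of the algorithm, and this
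bound is linear only when $m=\Omega(n\log^2 n)$. The first open problem in the
conclusion of~\cite{BDE20} is to make it linear for $m=O(n)$. Latypov,
{\L}\k{a}cki, Maus and Uitto~\cite{LLMU23} came close for connectivity. With $B$
queries per vertex they shrink the graph by a factor exponential in $B$, which
raises the budget for the next step. This gives linear space in $O(\log^* n)$
rounds on forests, and in $2^{O(\log^* n)}$ rounds on general graphs. It was not
known, even for a collection of cycles, whether $\log^* n$ can be improved or
whether anything rules out a constant.

\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\toprule
Problem & Graphs & Rounds & Queries & Source\\
\midrule
Connectivity, MSF & all & $O(1)$ & $O(m+n\log^2 n)$ & \cite{BDE20}\\
Connectivity & all & $2^{O(k)}$ & $O(m+n\log^{(k)}n)$ & \cite{LLMU23}\\
Connectivity & forests & $O(k)$ & $O(n\log^{(k)}n)$ & \cite{LLMU23}\\
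\midrule
Connectivity, MSF & minor-free & $O(k)$ & $O(n\,\alpha_k(n))$ & Theorem~\ref{thm:upper}\\
Connectivity, MSF & minor-free & $O(\alpha(n))$ & $O(n)$ & Theorem~\ref{thm:upper}\\
\midrule
Both, pointer algorithms & cycles & fixed $r$ & $>n\,\alpha_{r+2}(n)$ & Theorem~\ref{thm:lower}\\
Both, pointer algorithms & cycles & $\ge\alpha(n)-4$ & $O(n)$ & Theorem~\ref{thm:lower}\\
\bottomrule
\end{tabular}
\caption{Earlier and new bounds. Those of \cite{LLMU23} are per round, for
$k\le\log^* n$, and in expectation on general graphs. Ours count the queries of
all rounds together. Here $\alpha_1(n)=\lceil\log n\rceil$,
$\alpha_2(n)=\log^* n$, and so on.}
\end{table}

\subsection{Our Contribution}

\para{An inverse-Ackermann algorithm.}
On graphs that exclude a fixed minor, we compute connected components and the
MSF in $O(\alpha(n))$ rounds with $O(n)$ queries, with high probability. This
covers forests, planar graphs, and graphs of bounded genus or treewidth. Degrees
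are arbitrary, and no embedding or decomposition is needed. With a constant
number of rounds, the overhead per vertex drops from an iterated logarithm
$\log^{(k)}n$ to any fixed level $\alpha_k(n)$ of the inverse Ackermann
hierarchy.

The main step shrinks every component with many more than $x$ vertices by a
factor $\Omega(x)$. It takes $O(1)$ rounds and $O(1)$ expected queries per
vertex, \emph{however large $x$ is}. The earlier shrinking procedures pay about
$\log x$ per vertex. Because our step is cheap at every scale, we can run it at
several widely separated scales at once and recurse on all the results in
parallel.

\para{A matching lower bound.}
The graph searches, contractions and Euler tours
of~\cite{BDE19,BDE20,LLMU23} reach a vertex through a reference found in data
that was read before. We call an algorithm with this property a \emph{pointer
algorithm}, and we relax the other restrictions of the model for it
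(Definition~\ref{def:pointer}). We show that a pointer algorithm with $O(n)$
queries needs $\alpha(n)-4$ rounds to label the components, or to find any
spanning forest, of a disjoint union of cycles. So constant rounds and linear
queries are incompatible for pointer algorithms on sparse graphs, and on planar
graphs their round complexity with linear queries is $\Theta(\alpha(n))$.

The difficulty is that the length of a cycle is not known in advance. Searches
that make progress on cycles of length $\ell$ are also started on all longer
cycles, since those look the same from nearby. A round can therefore make
progress at only a few scales, and a long range of lengths is left for the next
round.

\para{What remains open.}
Our upper bound does not cover general sparse graphs. Our lower bound does not
cover unrestricted \AMPC{} algorithms. A super-constant bound for those would
also apply to \MPC{} with linear total space, where no such bound for
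connectivity is known to us.

\section{Model}\label{sec:model}

We use the \AMPC{} model of~\cite{BDE19,BDE20}. Each machine has space
$S=n^\epsilon$ for a constant $\epsilon\in(0,1)$. In round $i$ it makes $O(S)$
adaptive reads from a table $\mathcal D_{i-1}$ and $O(S)$ writes to a table
$\mathcal D_i$. Keys and values have $O(1)$ words. In upper bounds we count both
reads and writes as \emph{queries}, summed over all machines and all rounds.
This also bounds the total space. Logarithms are in base $2$, and w.h.p.\ means
with probability $1-n^{-c}$ for any desired constant $c$.

\para{Threads.}
A \emph{thread} is a sequential computation that one machine performs within one
round. It caches what it reads, so it never repeats a read. Suppose that the
threads of a round make at most $T$ queries in total, where $T\ge n$, and
$n^{o(1)}$ each. By a Chernoff bound, assigning them at random to $T/S$ machines
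gives every machine $O(S)$ queries w.h.p. So we describe threads rather than
machines. Sorting $N$ items takes $O(1)$ rounds and $O(N)$
queries~\cite{GSZ11}. We use it to group items, take minima, remove parallel
edges and order adjacency lists, and we charge its cost to the items.

\para{Pointer algorithms.}
The lower bound is for the following class.

\begin{definition}\label{def:pointer}
The vertices have distinct names $1,\dots,n$. Each vertex has a \emph{record} of
unbounded size. Initially it holds pointers to the vertex and its neighbors, and
the weights of its edges. A pointer shows the name of its target and can be
copied, but it cannot be created from a name.

In each round of a \emph{pointer algorithm}, every vertex runs one thread. The
thread gets its own record for free. It then adaptively reads records to which
it has found pointers, paying one query per record. At the end of the round it
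may append arbitrary messages, including pointers, to all records to which it
has pointers, at no cost. Messages are ordered by the name of the sender.

Threads have unlimited time and memory. They know $n$ and the round number. They
share a random string and an \emph{advice} string of at most $n/\log^7 n$ bits,
which may be any function of the input and the random string. At the end, each
vertex uses its record and the shared strings to output its component label, or
its incident edges in the spanning forest.
\end{definition}

Several threads at one vertex can be merged into one. A contracted vertex can be
stored in the record of one of its members, and grouping items by vertex is a
write to that record. Load balancing is free. The advice covers global
information such as counts, sampled statistics, or the solution of a subproblem
that fits on one machine. What the definition forbids is access through computed
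addresses, for example to store encodings that mix unrelated components.

\para{The Ackermann hierarchy.}
For integers $B\ge0$ let $A_1(B)=2^B$. For $k\ge2$ let $A_k(0)=1$ and
$A_k(B+1)=A_{k-1}(A_k(B))$. Each $A_k$ is increasing, $A_k(B)\ge2^B$ and
$A_k(2)=4$. Define
\[
\alpha_k(n)=\min\{B: A_k(B)\ge n\},\qquad \alpha(n)=\min\{k: A_k(3)\ge n\}.
\]

\section{Connectivity \& Minimum Spanning Forest}\label{sec:upper}

This section proves the upper bound. One concentration argument is deferred to
Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:upper}
Fix a graph $H$ and $\epsilon\in(0,1)$. For every $1\le k\le\alpha(n)$, there is
an \AMPC{} algorithm that computes the connected components and an MSF of any
weighted simple $n$-vertex graph with no $H$ minor, in $O(k)$ rounds and with
$O(n\,\alpha_k(n))$ queries, w.h.p. The hidden constants do not depend on $k$.
In particular, $O(\alpha(n))$ rounds and $O(n)$ queries suffice.
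\end{theorem}

We rely on two known results.

\begin{proposition}[\cite{Mad67}]\label{prop:mader}
For every $H$ there is a constant $h$ such that every simple graph with $s$
vertices and no $H$ minor has at most $hs$ edges.
\end{proposition}

\begin{proposition}[{\cite[Theorem~1]{BDE20}}]\label{prop:bde}
The connected components and the MSF of a graph with $n'$ vertices and $m'$
edges can be computed in $O(1)$ \AMPC{} rounds with $O(m'+n'\log^2 n')$ queries,
w.h.p.
\end{proposition}

All graphs that we search are simple minors of the input, so
Proposition~\ref{prop:mader} applies to them and to their minors. We break ties
so that weights are distinct, and we keep adjacency lists sorted by weight.

\para{Prim searches.}
A \emph{search} from $z$ starts with the set $\{z\}$ and repeatedly follows the
lightest edge that leaves the current set. It advances in an adjacency list only
past edges with both ends in that set. Hence any number of searches that stay
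inside a set $Q$ until their last step read, together, at most
$|Q|+2|E(G[Q])|=O(|Q|)$ distinct list entries. In particular, a search that
visits $t$ vertices costs $O(t)$ queries.

Let $G$ be connected, and let $R$ be a nonempty set of vertices, called
\emph{roots}. Identify all roots to one vertex, take the minimum spanning tree,
and let $T_R$ be the corresponding forest in $G$. Each tree of $T_R$ has exactly
one root. Write $\sub(v)$ for the set of descendants of $v$, including $v$. The
edge from $v$ to its parent is the lightest edge leaving $\sub(v)$, so $T_R$ is
contained in the MSF of $G$.

Let $U\supseteq R$ be closed under taking ancestors. The components of $T_R-U$
have the form $\sub(q)$, and we call them the \emph{pendant subtrees} of $U$.
The lightest edge leaving a set with no root belongs to $T_R$. So a search from
$z\notin U$ stays in the pendant subtree of $z$ until it reaches the lowest
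ancestor of $z$ in $U$. It then knows the tree path from $z$ to that ancestor.

\subsection{Shrinking by Any Factor at Linear Cost}

Searching for a root from every vertex is too expensive. Instead, a few vertices
each explore a whole piece of $T_R$ from the inside. To decide whether a
neighbor belongs to its piece, the explorer runs a search from that neighbor.

\begin{algo}[$\Cover(G,x)$, for an integer $x\ge1$]\label{alg:cover}\leavevmode
\begin{enumerate}
\item Draw three independent sets $R,M_1,M_2$. Each contains every vertex
independently with probability $1/x$.
\item Every $u\in R\cup M_1$ searches until it reaches $R$, and writes its name
to all vertices of its tree path. Let $U_1$ be the set of vertices that receive
a name. The \emph{owner} of such a vertex is the smallest name it receives.
\item Every $u\in M_2$ searches until it reaches $U_1$, and copies the owner of
the vertex it reaches to its tree path. Let $U_2\supseteq U_1$ be the set of
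vertices that now store an owner.
\item Every $u$ that is its own owner starts with $P=\{u\}$. For each neighbor
$z$ of a vertex of $P$, it searches from $z$ until it reaches $U_2$. It adds $z$
to $P$ if the owner stored there is $u$. When no untested neighbor is left, it
writes $u$ to all vertices of $P$. The set $P$ is the \emph{piece} of $u$.
\end{enumerate}
In Steps 2 and 3, a search that exhausts its component without reaching its
target writes nothing.
\end{algo}

A component is \emph{covered} if it meets $R$. The \emph{quotient} is obtained
by deleting the uncovered components, contracting each piece into its owner,
removing loops and keeping the lightest of any parallel edges.

\begin{lemma}\label{lem:cover}
$\Cover(G,x)$ takes $O(1)$ rounds and partitions every covered component into
pieces that are subtrees of the MSF of $G$. On a component with $s$ vertices, it
makes $O(s)$ queries and produces at most $2s/x$ pieces, both in expectation.
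The constant does not depend on $x$.
\end{lemma}

The main cost is that of searches which Step 4 makes inside other pieces. We
bound it with the next lemma.

\begin{lemma}\label{lem:sparse}
Let an $H$-minor-free graph with $s$ vertices be partitioned into at most $N$
connected pieces. Let $\mathcal Q$ be a family of disjoint connected sets, each
contained in a piece and of size at most $y$. For $Q\in\mathcal Q$, let $d(Q)$
count the pieces adjacent to $Q$, other than its own. Then
\[
\sum_{Q\in\mathcal Q}|Q|\,d(Q)\le 8h(s+yN).
\]
\end{lemma}

\begin{proof}
Color each piece red or blue, independently and uniformly. Consider the
bipartite adjacency graph between the red pieces and the sets $Q$ that lie in
blue pieces. It is a minor, so each of its subgraphs has a vertex of degree at
most $2h$. It can therefore be oriented with out-degrees at most $2h$. Give each
edge at $Q$ the weight $|Q|$. The edges that leave sets $Q$ weigh at most $2hs$
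in total, and those that leave red pieces weigh at most $2hyN$. Each adjacent
pair in the sum appears as an edge with probability $1/4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
In an uncovered component no owner is written. In a covered component, $U_1$ and
$U_2$ are closed under ancestors. The owner of $v\in U_1$ is the smallest name
in $\sub(v)\cap(R\cup M_1)$. So the vertices of $U_1$ owned by $u$, if there are
any, form a tree path that starts at $u$. Assign every other vertex to the owner
of its lowest ancestor in $U_1$. Each class is then a subtree of $T_R$. Step~3
stores owners according to this assignment, and a search to $U_2$ finds the
class of its starting vertex. Since classes are connected, Step~4 outputs
exactly these classes. Their number is at most $N=|R\cup M_1|$, and
$\E N\le2s/x$.

Let $t(u)$ be the number of vertices that the search from $u$ visits until it
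meets $R$ or exhausts the component. The order of the search does not depend on
$R$, so $\E\,t(u)\le x$. Steps 1--3 cost
$O(s+\sum_{u\in M_1\cup M_2}t(u))$, which is $O(s)$ in expectation.

In Step~4, the thread of a piece $P$ scans the edges of $P$. It also searches
inside pendant subtrees of $U_2$ that lie in $P$ or are adjacent to $P$. With
caching, such a subtree $Q$ costs it $O(|Q|)$ in total. So Step~4 costs
$O(s+W)$, where $W$ counts the pairs $(P,v)$ such that $v\notin P\cup U_2$ and
the pendant subtree of $U_2$ containing $v$ is adjacent to $P$.

Fix $R$ and $M_1$, and hence the pieces. For $v\notin P\cup U_1$, let $q(P,v)$
be the lowest ancestor $q\notin U_1$ of $v$, possibly $v$ itself, such that
$\sub(q)$ is adjacent to $P$. The pair $(P,v)$ is counted only if $q(P,v)$
exists and its subtree avoids $M_2$. If that subtree has size in $((i-1)x,ix]$,
this has probability at most $e^{1-i}$.

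Let $\mathcal Q_i$ consist of the maximal sets $\sub(q)$ with $q\notin U_1$ and
$|\sub(q)|\le ix$. They are disjoint and connected, and each lies in one piece.
At most $\sum_{Q\in\mathcal Q_i}|Q|\,d(Q)$ pairs have $|\sub(q(P,v))|\le ix$. By
Lemma~\ref{lem:sparse},
\begin{equation}\label{eq:waste}
\E[W\mid R,M_1]\le\sum_{i\ge1}e^{1-i}\cdot8h(s+ixN)=O(s+xN).
\end{equation}
Taking expectations gives $\E W=O(s)$.
\end{proof}

\subsection{Labeling Small Components}

$\Cover(G,x)$ is unlikely to affect a component with far fewer than $x$
vertices, and we do not know the component sizes. So we try several values of
$x$ at once. In this subsection all components have at most $L$ vertices, for a
known integer $L$. To \emph{label} a component is to give all its vertices the
name of one of them.

\begin{algo}[$\Label_k(G,B)$, for $k\ge1$ and $1\le B\le L$]\leavevmode

\noindent If $k=1$, every vertex draws a random rank and starts a search. The
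search stops when it meets a smaller rank or has more than $4^B$ vertices. A
search that exhausts its component labels it.

\noindent If $k\ge2$, let $x_i=\min\{A_k(i),L\}$ for $0\le i\le B$.
\begin{enumerate}
\item For all $i$ in parallel, run $\Cover(G,x_i)$ to get a quotient $G_i$, and
call $\Label_{k-1}(G_i,x_i)$.
\item If the image of a component is labeled in some $G_i$, the component takes
its label from the smallest such $i$.
\item If a component is still unlabeled and was not covered for $i=B$, label it
by \emph{brute force}: each of its vertices explores the whole component and
takes the smallest name.
\end{enumerate}
\end{algo}

Each vertex can check the conditions of Steps 2 and 3 from its own owners and
their labels.

\begin{lemma}\label{lem:label}
$\Label_k(G,B)$ takes $O(k)$ rounds. It labels every component with at most
$A_k(B)^2$ vertices, and it labels each other component either entirely or not
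at all. On any component with $s$ vertices it makes $O(4^kBs)$ queries in
expectation.
\end{lemma}

\begin{proof}
Let $k=1$. Only the vertex of smallest rank can exhaust its component, and it
does so if $s\le4^B=A_1(B)^2$. A search continues past its $t$-th vertex with
probability at most $1/t$, so it visits $O(B)$ vertices in expectation. Ranks of
$O(\log n)$ bits, with ties broken by name, give the same bound.

Let $k\ge2$. The recursive calls run in parallel, so each level adds $O(1)$
rounds. Suppose $s\le A_k(B)^2$. Since also $s\le L$, we have
$s\le x_B^2\le A_{k-1}(x_B)^2$. If the component is covered for $i=B$, its image
is therefore labeled by induction. Otherwise it is labeled in Step 2 or 3.

To bound the cost of Step~3, let $s$ be arbitrary, and let $i\le B$ be the
largest index with $A_k(i)^2\le s$. Then $x_i=A_k(i)\le\sqrt s$. Suppose that
the component is covered for this $i$. If $i=B$, Step~3 skips it. If $i<B$, its
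image has at most $s<A_k(i+1)^2=A_{k-1}(x_i)^2$ vertices, so Step~2 labels it.
Brute force is thus used with probability at most $(1-1/x_i)^s\le e^{-\sqrt s}$.
Its expected cost is $O(s^2e^{-\sqrt s})=O(s)$.

Write the expected cost bound as $c_kBs$. For each $i$, Lemma~\ref{lem:cover}
bounds the cost of $\Cover$ by $O(s)$, and that of the recursive call by
$c_{k-1}x_i\cdot2s/x_i=2c_{k-1}s$. There are $B+1\le2B$ indices. So we can take
$c_k=4c_{k-1}+O(1)$, which gives $c_k=O(4^k)$.
\end{proof}

\begin{lemma}\label{lem:small}
Let $\lceil\log n\rceil\le L\le\log^{O(1)}n$ and $1\le k\le\alpha(n)$. If $G$
has at most $n$ vertices and its components have size at most $L$, they can all
be labeled in $O(k)$ rounds with $O(n\,\alpha_k(n))$ queries, w.h.p.
\end{lemma}

\begin{proof}
Repeat the following $k$ times: run $\Cover$ with $x=8$, label the uncovered
components by brute force, and pass to the quotient. On a component of size $s$,
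one repetition has expected cost $O(s+s^2(7/8)^s)=O(s)$ and leaves at most $s/4$
vertices in expectation. So all repetitions together cost $O(n)$ and leave at
most $n/4^k$ vertices, in expectation. Now run $\Label_k$ with $B=\alpha_k(n)$,
and carry the labels back through the contractions. By Lemma~\ref{lem:label},
every component is labeled and the expected cost is $O(nB)$.

The recursion has depth $k$ and branching at most $L+1$. So the cost incurred on
one original component is always at most $L^{O(k)}=n^{o(1)}$, and a recursive
call can be identified by $O(k\log L)=O(\log n)$ bits. The costs of different
components are independent. By Hoeffding's inequality, their sum exceeds its
mean by $n$ with probability at most $\exp(-n^{1-o(1)})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Set $x=\lceil\log^3 n\rceil$. On large components we need a version of
Lemma~\ref{lem:cover} that holds w.h.p.\ and has short threads. It is proved in
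Appendix~\ref{app:upper}.

\begin{lemma}\label{lem:whp}
Let $G$ be $H$-minor-free, with at most $n$ vertices and maximum degree at most
$x$. With $O(1)$ additional rounds to select $R$, the following hold w.h.p.\ for
$\Cover(G,x)$. It makes $O(n)$ queries and produces $O(n/x)$ pieces. Every piece
and every uncovered component has $\log^{O(1)}n$ vertices, and every thread
makes $\log^{O(1)}n$ queries.
\end{lemma}

\begin{algo}[$\mathrm{MSF}_k(G)$]\leavevmode
\begin{enumerate}
\item Let $D$ be the set of vertices of degree more than $x$. Run
$\Cover(G-D,x)$ as in Lemma~\ref{lem:whp}, and label the uncovered components of
$G-D$ by Lemma~\ref{lem:small}. Call the pieces and these components
\emph{parts}.
\item Between any two pieces, discard all edges except the lightest. Let $G'$ be
what remains of $G$. Let $R'$ consist of $D$ and the endpoints of the remaining
edges between different pieces.
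\item Using one thread per part, compute the MSF $F$ of the graph obtained from
$G'$ by identifying all of $R'$ to one vertex.
\item Contract the trees of $F$ in $G'$, set aside those that avoid $R'$, and
apply Proposition~\ref{prop:bde} to the rest. Return the resulting edges
together with $F$, and carry the labels back to $G$.
\end{enumerate}
\end{algo}

Step~1 takes $O(k)$ rounds and $O(n\,\alpha_k(n))$ queries. Consider an edge $e$
discarded in Step~2. It forms a cycle in $G-D$ with the lighter edge that was
kept and with one tree path in each of the two pieces. These paths lie in the
MSF of $G-D$, so they do not contain the heaviest edge of the cycle. That edge
is therefore $e$. Hence $G'$ and $G$ have the same MSF.

By Proposition~\ref{prop:mader}, $|D|\le2hn/x$, and only $O(n/x)$ pairs of
pieces are adjacent. So $|R'|=O(n/x)$. Every edge of $G'$ that leaves a part
either ends in $D$ or has both ends in $R'$. After $R'$ is identified and loops
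are dropped, the graph is thus a union of subgraphs, one per part, that share
only the identified vertex. Its MSF is the union of their MSFs. Each of these
subgraphs has $\log^{O(1)}n$ edges, so Step~3 takes $O(1)$ rounds and $O(n)$
queries.

On a component of $G'$ that meets $R'$, the forest $F$ is $T_{R'}$. On any other
component it is the minimum spanning tree. So $F$ is contained in the MSF of
$G$. The threads of Step~3 can tell each vertex its root in $R'$, or else its
final label. After removing loops and parallel edges, the graph of Step~4 is a
simple minor with $|R'|=O(n/x)$ vertices. Padded with isolated vertices to
$\Theta(n/x)$, it costs $O(n/\log n)$ queries by Proposition~\ref{prop:bde}.
This leaves room for $O(\log n)$ independent copies, so we only need the query
bound of that proposition to hold with constant probability.
Theorem~\ref{thm:upper} follows. \qed

\section{Lower Bound for Pointer Algorithms}\label{sec:lower}

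\begin{theorem}\label{thm:lower}
Consider a pointer algorithm for connectivity or for spanning forest. Suppose
that on every $n$-vertex disjoint union of cycles and isolated vertices, with
probability at least $1/n$, it gives a correct output within $r$ rounds and $Cn$
queries.
\begin{enumerate}
\item For every fixed $r\ge1$ and all large enough $n$, we have
$C>\alpha_{r+2}(n)$.
\item For every fixed $C$ and all large enough $n$, we have $r\ge\alpha(n)-4$.
\end{enumerate}
\end{theorem}

The bounds of Section~\ref{sec:upper} are attained within this class. Pointer
threads have no memory limit, so the algorithm of Lemma~\ref{lem:small} can be
run with $L=n$, storing each contracted vertex in the record of its owner. It
then only follows pointers and groups data by vertex, and it makes
$O(n\,\alpha_k(n))$ queries in expectation. For the MSF, the vertex that names a
component reads the whole component. So $\Theta(\alpha(n))$ rounds are necessary
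and sufficient for pointer algorithms with $O(n)$ queries and constant success
probability on planar graphs.

We derive Theorem~\ref{thm:lower} from the following statement. The calculation
is in Appendix~\ref{app:lower}.

\begin{proposition}\label{prop:lower}
Let $r,C\ge1$ be integers, $K=2000r$ and $a_0=CK^{r+3}$. Let $n$ be large, with
$A_{r+1}(2a_0^2)\le\log n$. There is an $n$-vertex disjoint union of cycles and
isolated vertices with the following property. If its vertices are named by a
uniformly random permutation, then any $r$-round pointer algorithm for either
problem is correct and makes at most $Cn$ queries with probability at most
$e^{-\sqrt n}$.
\end{proposition}

Until Section~\ref{sec:instance}, fix the random string and the advice string.
The execution on a cycle then depends only on the names along that cycle. All
weights are $1$, and each initial record lists the predecessor before the
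successor. A \emph{random $\ell$-cycle} has $\ell$ distinct names drawn
uniformly from $\{1,\dots,n\}$. Its distribution is invariant under rotation.
Let $\cost(\ell)$ be the expected number of queries per vertex on it, over all
$r$ rounds.

\subsection{Spans}

We track an arc of the cycle that contains all pointers held by a thread. An arc
may be the whole cycle. The round-$0$ \emph{span} of a vertex consists of the
vertex and its two neighbors. Let $I_j(v)$ be the union of the round-$j$ spans
that contain $v$. The span of a thread in round $j+1$ is the union of the arcs
$I_j(w)$ over the records $w$ that it reads, including its own.

By induction, all pointers in the record of $v$ after round $j$ point into
$I_j(v)$. Every span is an arc, and a thread reads and writes only inside its
span. Each round-$j$ span is contained in a round-$(j+1)$ span.

Let $X_j(a)$ be the union of the round-$j$ spans with more than $a$ vertices. We
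measure progress on a random $\ell$-cycle by
\[
e_j(\ell,a)=\E|X_j(a)|/\ell .
\]
Note that $e_0(\ell,a)=0$ for $a\ge3$. Each $I_j(w)$ has at most $2a$ vertices
outside $X_j(a)$. So after $q$ queries in round $j+1$, the current span $J$ of a
thread satisfies
\begin{equation}\label{eq:speed}
|J\setminus X_j(a)|\le2a(q+1).
\end{equation}

A vertex can also learn something from the absence of messages. The next lemma
accounts for this. The \emph{depth} of a vertex in a proper arc is its distance
to the complement of the arc.

\begin{lemma}\label{lem:local}
Consider two executions on cycles, possibly of different lengths, that have the
same sequence of names along a proper arc $\Gamma$. Suppose that in both, every
round-$j$ span that meets $\Gamma$ has at most $\sigma$ vertices, where
$\sigma\ge3$. Then for each $i\le j$, every vertex $v$ of depth more than
$(2i+1)\sigma$ has the same record after round $i$, and the same arc $I_i(v)$,
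in both executions.
\end{lemma}

\begin{proof}
The case $i=0$ is immediate. The bound on spans holds in all rounds up to $j$.
In round $i\ge1$, a thread that starts at depth more than $2i\sigma$ reads only
at depth more than $(2i-1)\sigma$. By induction it has the same reads, span and
messages in both executions. If $v$ has depth more than $(2i+1)\sigma$, then in
either execution every thread whose span contains $v$ is of this kind.
\end{proof}

The main lemma says that progress on one length is paid for on longer cycles
too. The \emph{index} of a query is its position among the queries of its thread
in that round.

\begin{lemma}\label{lem:charge}
Let $0\le j<r$, $a\ge3$, $b\ge8a$ and $100rb\le\ell\le\ell'\le n$. Suppose that
\[
e_j(\ell,a)\le\eta,\qquad e_j(\ell',a)\le\eta,\qquad e_{j+1}(\ell,b)>K\eta .
\]
Then on a random $\ell'$-cycle, round $j+1$ makes at least $\eta/a$ expected
queries per vertex whose index lies in $(b/(8a)-1,\ \ell\,]$.
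\end{lemma}

\begin{proof}
Let $\sigma=\lfloor\ell/(100r)\rfloor\ge a$. For the analysis, follow each
thread of round $j+1$ only until its span first has more than $\ell/10$
vertices, or until it ends. Call the span at that moment \emph{useful} if its
size lies in $(b,\ell/5]$. Let $Y$ and $Y'$ be the unions of the useful spans on
the $\ell$-cycle and on the $\ell'$-cycle. The same thresholds are used on both.

\emph{Useful spans on the $\ell$-cycle.} Call the execution \emph{tame} if all
round-$j$ spans have at most $\sigma$ vertices. If it is not tame, then
$|X_j(a)|\ge\sigma+1$. By Markov's inequality this has probability at most
$100r\eta$. In a tame execution each $I_j(w)$ has at most $2\sigma$ vertices, so
the truncated spans have at most $\ell/10+2\sigma\le\ell/5$ vertices. If some
thread is truncated, then $|Y|>\ell/10$. Otherwise $Y=X_{j+1}(b)$. In both cases
$|Y|\ge|X_{j+1}(b)|/10$. By rotation invariance, a fixed vertex $v$ satisfies
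\[
\Pr[v\in Y\text{ and the execution is tame}]\ge(K\eta-100r\eta)/10=190r\eta .
\]

\emph{Transfer to the $\ell'$-cycle.} Let $\Gamma$ be the arc of radius
$\lfloor\ell/4\rfloor$ around $v$. Couple the two random cycles so that $\Gamma$
has the same names as the arc of the same radius around a fixed vertex $v'$ of
the $\ell'$-cycle. Suppose that on the $\ell'$-cycle a round-$j$ span with more
than $\sigma$ vertices meets this arc. Then $X_j(a)$ contains $\sigma+1$ of the
at most $\ell$ vertices within distance $\sigma$ of the arc. This has
probability at most $100r\eta$.

Suppose that it does not happen, that the $\ell$-cycle is tame, and that
$v\in Y$. A useful span containing $v$ lies within distance $\ell/10+2\sigma$ of
$v$. Since $(2j+3)\sigma\le3\ell/100$, all its vertices have depth more than
$(2j+1)\sigma$ in $\Gamma$. By Lemma~\ref{lem:local}, the corresponding thread
on the $\ell'$-cycle has the same truncated span. Hence
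$\Pr[v'\in Y']\ge90r\eta$, and $\E|Y'|\ge90\eta\ell'$.

\emph{Counting queries.} On the $\ell'$-cycle, write $X=X_j(a)$, and take a
minimal family of useful spans with union $Y'$. Every vertex lies in at most two
of them, because among three arcs through one point, one is covered by the other
two. So the members $J$ with $|J\cap X|>|J|/2$ have total size at most $4|X|$.
The other members have total size at least $|Y'|-4|X|$.

By~\eqref{eq:speed}, the thread of each such other member $J$ made at least
$|J|/(4a)-1$ queries to reach that span. It made at most $|J|\le\ell$. Since
$|J|>b$, at least $|J|/(8a)$ of these queries have index more than $b/(8a)-1$.
The expected number of queries in the stated range is therefore at least
$(90-4)\eta\ell'/(8a)\ge\eta\ell'/a$.
\end{proof}

An algorithm that makes little progress must fail.

\begin{lemma}\label{lem:fail}
Let $a\ge3$, $100ra\le\ell\le n/2$ and $e_r(\ell,a)\le K^{-2}$. On two
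$\ell$-cycles with $2\ell$ distinct uniformly random names, the output is wrong
with probability at least $1/10$.
\end{lemma}

\begin{proof}
Let $\delta$ be the error probability, and let $\pi_1,\pi_2$ be the two namings.
Split the $\ell$ positions into arcs $\Gamma_1,\Gamma_2$ of sizes
$\lfloor\ell/2\rfloor$ and $\lceil\ell/2\rceil$. Let $\pi_3$ agree with $\pi_1$
on $\Gamma_1$ and with $\pi_2$ on $\Gamma_2$. It is also a random $\ell$-cycle,
so a separate execution on it is wrong with probability at most $\delta$.

Let $\sigma=\lfloor\ell/(100r)\rfloor$. Except with probability
$3\cdot100r/K^2<10^{-3}$, all round-$r$ spans in the three executions have at
most $\sigma$ vertices. In that case Lemma~\ref{lem:local} shows, for $i=1,2$,
that $\pi_3$ and $\pi_i$ give the same outputs on the \emph{core} of $\Gamma_i$,
the vertices of depth more than $(2r+1)\sigma$. Each core has at least $0.4\ell$
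vertices.

For connectivity, a correct output on the pair gives $\pi_1$ and $\pi_2$
different labels. Then $\pi_3$ has two labels and is wrong. So
$\delta\ge1-\delta-10^{-3}$.

For spanning forest, a correct output has exactly one vertex on each cycle that
omits the edge to its successor. The two cycles can be rotated independently.
So, given that the pair is correct, these two positions are independent and
uniform. With probability at least $0.16$ they lie in the cores of $\Gamma_1$
and $\Gamma_2$, respectively. Then $\pi_3$ omits two edges and is wrong. So
$\delta\ge0.16(1-\delta)-10^{-3}$. In both cases $\delta\ge1/10$.
\end{proof}

\subsection{A Hard Distribution of Lengths}

For integers $d\ge0$ and $a\ge3$ we define a distribution $\mu_{d,a}$ on cycle
lengths, with largest value $L_d(a)$. Let $\mu_{0,a}$ be the point mass at
$a^2$. For $d\ge1$, put
\[
b_1=a^2,\qquad b_{i+1}=L_{d-1}(b_i)^2,\qquad
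\mu_{d,a}=\frac1{a^2}\sum_{i=1}^{a^2}\mu_{d-1,b_i}.
\]
We call the support of $\mu_{d-1,b_i}$ the $i$-th \emph{block}. Its lengths lie
between $b_i^2$ and $\sqrt{b_{i+1}}$. The next lemma is proved in
Appendix~\ref{app:lower}.

\begin{lemma}\label{lem:growth}
We have $L_d(a)\le A_{d+1}(2a^2)$, and $\mu_{d,a}(\ell)\ge1/\ell$ for every
$\ell$ in the support.
\end{lemma}

Let $\mu=\mu_{r,a_0}$ and $L=L_r(a_0)$. Under the assumption of
Proposition~\ref{prop:lower}, $L\le\log n$.

\begin{lemma}\label{lem:descend}
If $\sum_\ell\mu(\ell)\cost(\ell)\le4C$, then there is $a\ge a_0$ such that
$\ell=a^2$ is in the support of $\mu$ and $e_r(\ell,a)\le K^{-2}$.
\end{lemma}

\begin{proof}
Let $\eta_j=K^{j-r-2}$. For $j=0,\dots,r$ we find $a_j\ge a_0$ and a set
$\Lambda_j$, contained in the supports of both $\mu$ and $\mu_{r-j,a_j}$, such
that
\[
\mu_{r-j,a_j}(\Lambda_j)\ge\frac12-\frac j{4r},
\]
and every $\ell\in\Lambda_j$ has $\cost(\ell)\le8C$ and
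$e_j(\ell,a_j)\le\eta_j$. For $j=r$ this is the claim. For $j=0$, take the
lengths of cost at most $8C$ and use Markov's inequality.

Given $\Lambda_j$ with $j<r$, write $a=a_j$ and consider the $a^2$ blocks of
$\mu_{r-j,a}$. Call block $i$ \emph{bad} if it contains a length
$\ell_i\in\Lambda_j$ with $e_{j+1}(\ell_i,b_i)>\eta_{j+1}$. Let $\ell'$ be the
largest length in $\Lambda_j$. Lemma~\ref{lem:charge} applies to $\ell_i$ and
$\ell'$ for each bad block, since $b_i\ge a^2\ge8a$ and
$\ell_i\ge b_i^2\ge100rb_i$.

The ranges of indices given by different bad blocks are disjoint, because
$\ell_i\le\sqrt{b_{i+1}}\le b_{i+1}/(8a)-1$. Each of them contributes at least
$\eta_j/a$ to $\cost(\ell')\le8C$. So the number of bad blocks is at most
\[
8Ca/\eta_j\le8CK^{r+2}a\le a^2/(4r).
\]
The bad blocks thus have total mass at most $1/(4r)$. By averaging, some other
block $i$ has $\mu_{r-j-1,b_i}(\Lambda_j)\ge1/2-(j+1)/(4r)$. Let $a_{j+1}=b_i$,
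and let $\Lambda_{j+1}$ be the part of $\Lambda_j$ in that block.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}\label{sec:instance}

For each $\ell$ in the support of $\mu$, take
$\lfloor\mu(\ell)n/\ell\rfloor$ cycles of length $\ell$. Add isolated vertices
to reach $n$ vertices. By Lemma~\ref{lem:growth}, there are at least
$\lfloor n/L^2\rfloor$ cycles of each length $\ell$, and they contain at least
$\mu(\ell)n/2$ vertices.

We use the bounded differences inequality for permutations~\cite{McD89}. If a
function $f$ of a uniformly random permutation of $n$ elements changes by at
most $c$ under any transposition, then
$\Pr[f\le\E f-t]\le\exp(-t^2/(2nc^2))$. Fix the random string and one advice
string. There are two cases.

Suppose that $\sum_\ell\mu(\ell)\cost(\ell)>4C$. The expected number of queries
is then more than $2Cn$. Swapping two names affects at most two cycles, so it
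changes the number of queries by at most $2rL^2\le2L^3$. Hence at most $Cn$
queries are made with probability at most $\exp(-n/(8L^6))$.

Otherwise, take the length $\ell=a^2\ge100ra$ given by Lemma~\ref{lem:descend}.
Form at least $n/(4L^2)$ disjoint pairs of $\ell$-cycles. By
Lemma~\ref{lem:fail}, the expected number of pairs with a wrong output is at
least $n/(40L^2)$. A swap changes this number by at most $2$. So it is zero with
probability at most $\exp(-\Omega(n/L^4))$.

In both cases the algorithm is correct within $Cn$ queries with probability at
most $\exp(-\Omega(n/\log^6 n))$. There are at most $2^{1+n/\log^7 n}$ advice
strings. By a union bound, the probability that any of them succeeds is at most
$e^{-\sqrt n}$ for large $n$. Averaging over the random string completes the
proof. \qed

\section{Related Work}

\para{Adaptive massively parallel algorithms.}
The closest works are~\cite{BDE19,BDE20,LLMU23}. Contracting a cycle onto a
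random sample by walking between samples comes from~\cite{BDE19}, and $\Cover$
can be seen as its extension to weighted minor-free graphs. Prim searches that
stop at a smaller random rank come from~\cite{BDE20}. Truncating rank-based
searches, so that the cost is logarithmic in the amount of shrinking, is the
approach of~\cite{LLMU23}. Our base case $\Label_1$ uses these two ideas.

\para{Planar and minor-free graphs.}
Holm and T\v{e}tek~\cite{HT23} and Chang and Zheng~\cite{CZ24} give
constant-round, linear-space \MPC{} algorithms for planar graphs whose drawing
is part of the input. This does not conflict with Theorem~\ref{thm:lower}, whose
inputs have no coordinates. The sparsity of contractions underlies sequential
linear-time MSF algorithms for minor-closed classes~\cite{Mar04}. Levi, Ron and
Rubinfeld~\cite{LRR16} combine it with random centers in a local algorithm for
spanners.

\para{Lower bounds.}
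Charikar, Ma and Tan~\cite{CMT20} prove unconditional $\Omega(\log_S n)$ round
bounds for \AMPC{}, which are constant when $S=n^\epsilon$. Super-constant
\MPC{} bounds for connectivity are known for restricted algorithms, such as the
tuple-based ones of~\cite{BKS13}. Our restriction is modeled on Tarjan's pointer
machines for set union~\cite{Tar79}, and one round of it resembles the volume
model~\cite{RS20}. The cost of not knowing the length of a cycle is familiar
from the $\Omega(n\log n)$ message bound for leader election on
rings~\cite{PKR84}.

\para{Inverse Ackermann tradeoffs.}
The recursion in $\Label_k$ has the same shape as the classical constructions
for range queries~\cite{Yao82,AS87}. Finding an unused range of scales in each
layer is reminiscent of the lower bounds for bounded-depth
superconcentrators~\cite{DDPW83}.

\section{Conclusion and Open Problems}

On graphs with a fixed excluded minor, connectivity and MSF take $O(\alpha(n))$
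\AMPC{} rounds with linearly many queries. Pointer algorithms need
$\Omega(\alpha(n))$ rounds already on unions of cycles.

The main open problem is whether $O(\alpha(n))$ rounds suffice for all graphs.
Our analysis of $\Cover$ fails there, because a pendant subtree may be adjacent
to many pieces on average. It is also open whether computed addresses help to
beat Theorem~\ref{thm:lower}, and whether that theorem holds when the input is
promised to be a forest.

\appendix

\section{Deferred Proofs from Section~\ref{sec:upper}}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:whp}]
Let $\lambda=cx\log n$ for a large constant $c$, and define $t(u)$, $N$ and $W$
as in the proof of Lemma~\ref{lem:cover}, now over all components. The values
$t(u)$ can be strongly correlated, which is why we select $R$.

Draw $\Theta(\log n)$ independent candidates for $R$. They take $O(1)$ words per
vertex to store. W.h.p., every candidate has size $O(n/x)$ and gives
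$t(u)\le\lambda$ for all $u$. In particular, its uncovered components have at
most $\lambda$ vertices. By Markov's inequality, the average of $t(u)$ over the
vertices is at most $2x$ with probability at least $1/2$ for each candidate. So
w.h.p.\ this holds for some candidate.

Estimate each average by searching from $\Theta(\log^3 n)$ random vertices. By
Hoeffding's inequality, all estimates are accurate to within $x$ w.h.p. Let $R$
be the candidate with the smallest estimate. Then $\sum_u t(u)\le4xn$.

Now draw $M_1$ and $M_2$. The sums $\sum_{u\in M_i}t(u)$ have mean at most $4n$
and independent terms bounded by $\lambda$. So Steps 1--3 cost $O(n)$ w.h.p.
Also w.h.p., $N=O(n/x)$ and every set $\sub(q)$ with more than $\lambda$
vertices meets $M_1$. Then all pendant subtrees of $U_1$ have at most $\lambda$
vertices. A piece consists of a path with at most $\lambda$ vertices and at most
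$x\lambda$ such subtrees. This bounds the sizes of pieces and the costs of
threads by $\log^{O(1)}n$.

Finally, fix $R$ and $M_1$, and group the pairs $(P,v)$ counted by $W$ according
to the pendant subtree $Q$ of $U_1$ that contains $v$. The contribution of $Q$
depends only on $M_2\cap Q$. It is at most $x\lambda^2$, since $Q$ is adjacent
to at most $x\lambda$ pieces. So $W$ is a sum of at most $n$ independent
polylogarithmic terms. Its mean is $O(n)$ by~\eqref{eq:waste}, and Hoeffding's
inequality gives $W=O(n)$ w.h.p.
\end{proof}

\section{Deferred Proofs from Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
We show by induction on $d$ that $\mu_{d,a}(\ell)\ge a^2/\ell$ on the support.
For $d=0$ this is an equality. For $d\ge1$, a length in block $i$ has mass at
least $b_i^2/(a^2\ell)\ge a^2/\ell$.

For the bound on $L_d$, let $f_d(a)=L_d(a)^2$ and $\varphi(a)=2a^2$. Then
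$f_0(a)=a^4$ and $f_d(a)=f_{d-1}^{(a^2)}(a^2)$, where the superscript denotes
iteration. We claim that $\varphi(f_d(a))\le A_{d+1}(\varphi(a))$ for all
$a\ge3$, which suffices. For $d=0$ this reads $2a^8\le2^{2a^2}$. For $d\ge1$,
apply the induction hypothesis $a^2$ times, and use
$2a^4\le2^{a^2}\le A_{d+1}(a^2)$:
\[
\varphi(f_d(a))\le A_d^{(a^2)}(2a^4)\le A_d^{(a^2)}\bigl(A_{d+1}(a^2)\bigr)
=A_{d+1}(2a^2).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Allowing more rounds or queries only helps the algorithm, and
$e^{-\sqrt n}<1/n$. So it is enough to check the condition
$A_{r+1}(2a_0^2)\le\log n$ of Proposition~\ref{prop:lower} in two cases.

For Part~1, let $r$ be fixed, $C=\alpha_{r+2}(n)$ and $\beta=\alpha_{r+1}(n)$.
We have $A_{r+2}(\lceil\log\beta\rceil+1)\ge A_{r+1}(\beta)\ge n$, so
$C\le\log\beta+2$. Since $\beta\to\infty$, it follows that $2a_0^2\le\beta-2$
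for large $n$. The condition holds because
\[
2^{A_{r+1}(\beta-2)}\le A_r\bigl(A_{r+1}(\beta-2)\bigr)=A_{r+1}(\beta-1)<n .
\]

For Part~2, let $C$ be a fixed integer and $r=\alpha(n)-5$. For $k\ge2$,
\[
A_{k+1}(3)=A_k(4)=A_{k-1}(A_k(3))\ge2^{A_k(3)} .
\]
So $A_{r+2}(3)$ is at least a tower of twos of height $r$, while
$2a_0^2=2^{O(r\log r)}$. For large $n$ we get $2a_0^2\le A_{r+2}(3)$, and hence
\[
A_{r+1}(2a_0^2)\le A_{r+1}(A_{r+2}(3))=A_{r+3}(3)\le\log A_{r+4}(3)<\log n .
\]
The last step uses $r+4<\alpha(n)$.
\end{proof}

\end{document}
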